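\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\intercal}
\newcommand{\barf}{\overline{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clQ}{\mathcal{Q}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{The Newton-Raphson Flow of a Wide Q-Network\\ is Exactly Solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zap Q-learning is designed to follow a Newton-Raphson flow, along which the mean Q-learning update decays as $e^{-t}$. For a neural network this does not say what is learned, since the update can vanish while the Bellman error does not. This paper solves the flow in closed form for overparameterized Leaky ReLU networks, at finite width, for any depth, and without linearization. The answer depends on the architecture only through the presence of a bias in the output unit. With this one parameter, the network follows the tabular flow exactly and converges to the optimal Q-function. Without it, the flow obeys a different scalar law and can stall at any width. For random networks of width $m$ without an output bias, regularization restores the tabular velocity at initialization when $\eps\gg m^{-2}$, and does not when $\eps\ll m^{-2}$. With an output bias, the regularized flow is consistent for $\eps$ as small as $\exp(-m^{1/8})$.
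\end{abstract}

\section{Introduction}

Let $\{Q^\theta:\theta\in\R^d\}$ be a family of approximations to the optimal Q-function $Q^*$ of a Markov decision process (MDP). Q-learning seeks a root of
\begin{equation}\label{e:barf0}
\barf(\theta)=\mathsf{E}\bigl[\mathcal D_{n+1}\nabla_\theta Q^\theta(X_n,U_n)\bigr],
\end{equation}
where $\mathcal D_{n+1}$ is the temporal difference and the expectation is in steady state. Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn \cite{chen} base their algorithm on the \emph{Newton-Raphson flow}, characterized by
\begin{equation}\label{e:NR}
\barf(w_t)=e^{-t}\,\barf(w_0),\qquad t\ge0 .
\end{equation}
The matrix $A=\partial_\theta\barf$ may be singular, so the algorithm is built on the regularized flow
\begin{equation}\label{e:reg}
\ddt w_t=v_\eps(w_t),\qquad v_\eps=-[\eps I+A^\tr A]^{-1}A^\tr\barf .
\end{equation}
Their convergence theory requires that $\|\barf\|$ be coercive. Their experiments use Leaky ReLU networks, for which the roots of $\barf$ form an unbounded set. This set contains networks with constant output, and \eqref{e:NR} appears to have no preference among roots: the product in \eqref{e:barf0} can be reduced by shrinking either factor.

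\emph{Which factor does the flow shrink, and what is the resulting trajectory of Q-functions?}

In the tabular case the answer is due to Devraj and Meyn \cite{devmey}. If $\clQ(r')$ is the optimal Q-function for a reward $r'$, and $\delta_0$ is the initial Bellman error, then
\begin{equation}\label{e:tab}
Q^{w_t}=\clQ(r-e^{-t}\delta_0).
\end{equation}
There is no evident reason for this to persist for networks. Newton's method for \eqref{e:barf0} is not invariant under nonlinear changes of parameters. The second derivatives of a wide network are small, but they determine $A$ on all but a fixed number of dimensions, so they cannot be neglected when $A$ is inverted.

\paragraph{Contributions}
\textbf{(i)} Equation \eqref{e:NR} is solved for networks whose last hidden layer is sufficiently rich (Thm.~\ref{t:exact}). The Bellman error stays on a ray, $\delta_t=\lambda_t\delta_0$, and the features entering the last hidden layer never change. If the output unit has a bias then \eqref{e:tab} holds exactly. If not, then
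\[
\lambda_t^2\,g(\lambda_t)=e^{-2t}g(1)
\]
for an explicit piecewise linear function $g$. When rewards have one sign and the initial Q-function is small, the Bellman error then hardly moves (Cor.~\ref{t:stall}).

\textbf{(ii)} The same two laws are obtained for the vector field in \eqref{e:reg} as $\eps\downarrow0$. Without an output bias, the limits of large width and small regularization do not commute, and the transition is located at $\eps\asymp m^{-2}$ (Thm.~\ref{t:field}).

\textbf{(iii)} For wide random networks with an output bias, the regularized flow converges to $Q^*$ throughout the range $\exp(-m^{1/8})\le\eps\le\eps_0$. For fixed small $\eps$ the same is proved for the stochastic algorithm (Thm.~\ref{t:conv}). The discount factor and the exploring policy are arbitrary, and neither coercivity nor boundedness of the iterates is assumed.

\paragraph{Literature review}
The analysis of \eqref{e:NR} through the curves on which $\barf$ has constant direction goes back to Smale \cite{smale}.

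Most theory for second-order training of wide networks concerns Gauss-Newton and natural gradient methods, which discard the second derivatives of the network. Their function-space dynamics do not depend on the tangent kernel \cite{zhang,karakida}. This idea is applied to reinforcement learning in \cite{achiam,ke}. The closest results that retain the second derivatives are those of Riedl, Spiliopoulos and Sirignano \cite{riedl} (see also \cite{riedl2}). They treat regression with one smooth hidden layer, and obtain the infinite-width limit over a fixed number of steps, using a regularizer that dominates the second-derivative term. The analogous range for \eqref{e:reg} is $\eps\gg1/m$. The main subject of the present paper is what happens below that range, down to $\eps=0$.

It is well known that Newton's method is attracted to saddle points \cite{dauphin}. Rowan \cite{rowan} identifies stationary points with zero output weights, and reports that exact Newton iterations regularly find them. His networks are smooth, so our results do not apply to them, but they too have no output bias. Rank deficiency of network Hessians is studied in \cite{singh}.

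The estimates for wide networks in Appendix~\ref{s:wide} follow standard arguments \cite{jacot,allen,liu}. Such estimates are used for first-order neural Q-learning in \cite{cai,xugu}, with projected iterates and a condition relating the exploring policy to the discount factor.

\section{The Newton-Raphson Flow for Q-Networks}

\paragraph{Preliminaries}
The MDP has finite state and input spaces $\mathsf X,\mathsf U$, reward $r$, and discount factor $\gamma\in[0,1)$. Functions on $\mathsf Z=\mathsf X\times\mathsf U$ are vectors in $\R^N$, and we take $N\ge4$. The following is assumed throughout.
\begin{itemize}
\item[\textbf{(A1)}] Inputs are drawn from a randomized stationary policy, under which $Z_n=(X_n,U_n)$ is irreducible on $\mathsf Z$. Its invariant pmf is $\varpi$, and $\Pi=\diag(\varpi)$.
\end{itemize}
Let $P$ be the transition matrix from $\mathsf Z$ to $\mathsf X$, and $P_\phi$ the transition matrix on $\mathsf Z$ under a deterministic policy $\phi$. With $\underline Q(x)=\max_uQ(x,u)$, the Bellman error is
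\[
\delta(Q)=r+\gamma P\underline Q-Q .
\]
This map is a piecewise affine homeomorphism of $\R^N$, with inverse given by $Q=\clQ(r-\delta(Q))$. We write
\[
y=\Pi\delta,\qquad Y=\diag(y),\qquad L=\Pi(I-\gamma P_\phi),
\]
where $\phi$ is $Q$-greedy, with ties broken by a fixed rule. The symbols $\circ$, $M^+$ and $\iota_z$ denote the entrywise product, the pseudo-inverse, and a coordinate vector.

\paragraph{Networks}
Let $\sigma(s)=\max(s,\kappa s)$ with $0<\kappa<1$, and set $\sigma'(0)=\kappa$. Consider
\begin{equation}\label{e:net}
Q^\theta(z)=c+m^{-1/2}a^\tr\sigma\bigl(W\psi^\vartheta(z)+b\bigr),\qquad \theta=(\vartheta,W,b,a,c),\quad a,b\in\R^m .
\end{equation}
The feature map $\psi^\vartheta$ is any Leaky ReLU network, or any $C^2$ function of $\vartheta$. In the network \emph{without output bias}, $c=0$ and is not a parameter.

Let $\Psi$ be the matrix with columns $\psi^\vartheta(z)$, and define the $m\times N$ matrices
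\[
\Gamma=W\Psi+b\one^\tr,\qquad S=\sigma'(\Gamma),\qquad B=m^{-1/2}\diag(a)S .
\]
Row $i$ of $S$, written as a column $s_i\in\{\kappa,1\}^N$, is the \emph{pattern} of neuron $i$. Note that $Q^\theta-c\one$ is the diagonal of $B^\tr\Gamma$. Derivatives are computed with all slopes held fixed, as in back-propagation. They are the usual derivatives away from kinks. With $J=\partial_\theta Q^\theta\in\R^{N\times d}$, the definitions in \cite{chen} become
\begin{equation}\label{e:A}
\barf=J^\tr y,\qquad A=H-J^\tr LJ,\qquad H=\sum_z y(z)\,\partial_\theta^2Q^\theta(z).
\end{equation}

A set of vectors in $\R^N$ is \emph{rigid} if the only matrices having all of them as eigenvectors are multiples of $I$. A rigid set spans $\R^N$. An example is the set of $N+1$ patterns having at most one entry equal to $1$. The parameter $\theta$ is called \emph{regular} if
\begin{itemize}
\item[\textbf{(R1)}] $\Psi$ has rank $N$;
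\item[\textbf{(R2)}] the set $\{s_i:a_i\ne0\}$ is rigid;
\item[\textbf{(R3)}] no entry of $y$ is zero, and $\one^\tr y\neq0$.
\end{itemize}
It is \emph{saturated} if in addition no entry of $\Gamma$ is zero, and each pattern in $\{\kappa,1\}^N$ occurs with both signs of $a_i$. Lemma~\ref{t:wide} shows that $w_0$ is saturated with probability tending to one as $m\to\infty$ in the following standard model.
\begin{itemize}
\item[\textbf{(A2)}] There are $k\ge2$ hidden layers of width $m$. The matrix $\Psi^0$ of encoded state-input pairs is fixed and has distinct columns, and
\[
\Gamma^l=W^l\Psi^{l-1}+b^l\one^\tr,\qquad \Psi^l=m^{-1/2}\sigma(\Gamma^l),\qquad 1\le l\le k .
\]
In \eqref{e:net}, $\Psi=\Psi^{k-1}$ and $(W,b)=(W^k,b^k)$. The entries of $w_0$ are i.i.d.\ $N(0,1)$.
\end{itemize}

\paragraph{Exact Solution}
A \emph{Newton-Raphson trajectory} is a continuous curve $\{w_t:0\le t<T\}$, $T\le\infty$, that satisfies \eqref{e:NR}. Since $A$ is singular there are typically many from one initial condition, and the main result describes all of them. A subscript $t$ indicates evaluation at $w_t$.

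\begin{theorem}\label{t:exact}
Along any Newton-Raphson trajectory with $w_0$ regular, there is a continuous function $\lambda_t>0$, with $\lambda_0=1$, such that
\begin{equation}\label{e:exact}
\delta_t=\lambda_t\delta_0,\qquad Q_t=\clQ(r-\lambda_t\delta_0),\qquad \Psi_t=\Psi_0,\qquad a_t=\frac{e^{-t}}{\lambda_t}\,a_0 .
\end{equation}
\begin{enumerate}[\upshape(i)]
\item With an output bias, $\lambda_t=e^{-t}$. Hence \eqref{e:tab} holds, and $\|Q_t-Q^*\|_\infty\le e^{-t}\|\delta_0\|_\infty/(1-\gamma)$.
\item Without an output bias,
\begin{equation}\label{e:cubic}
\lambda_t^2\,g(\lambda_t)=e^{-2t}g(1),\qquad\text{where}\quad g(\lambda)=\delta_0^\tr\Pi\,\clQ(r-\lambda\delta_0).
\end{equation}
\item Conversely, let $w_0$ be saturated. Every positive continuous $\lambda$ with $\lambda_0=1$ that obeys the law in {\upshape(i)} or {\upshape(ii)}, as appropriate, arises from a Newton-Raphson trajectory starting at $w_0$.
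\end{enumerate}
\end{theorem}

No condition is placed on the size of the weights or on how far they travel. The next result shows that width is no remedy in case (ii).

\begin{corollary}\label{t:stall}
Suppose that there is no output bias, $w_0$ is saturated, the entries of $\delta_0$ have a common sign, and
\[
\varsigma:=\frac{(1-\gamma)\|Q_0\|_\infty}{\min_z|\delta_0(z)|}<\frac12 .
\]
Then Newton-Raphson trajectories exist on $[0,\infty)$. Along each of them $\barf(w_t)\to0$ and $a_t\to0$, while $|\lambda_t-1|\le\varsigma$ for all $t$.
\end{corollary}

For instance, if $r\ge1$ and $\|Q_0\|_\infty\le1/5$, then the flow never removes more than a fraction $(1-\gamma)/3$ of the Bellman error.

\paragraph{Regularization}
The proof of Thm.~\ref{t:exact} shows that neurons with $a_i\ne0$ keep their patterns along a Newton-Raphson trajectory. Solutions of \eqref{e:reg} need not do so, and we therefore give a version for the vector field. Define $\chi=1$ if there is an output bias, and otherwise
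\[
\chi=\frac{2y^\tr Q^\theta}{\Delta},\qquad \Delta=2y^\tr Q^\theta-y^\tr L^{-1}y .
\]
A parameter velocity $v$ gives $Q^\theta$ the velocity $Jv$. The velocity of the tabular flow \eqref{e:tab} is $L^{-1}y$.

\begin{theorem}\label{t:field}
\begin{enumerate}[\upshape(i)]
\item Let $\theta$ be regular, with $\Delta\ne0$ if there is no output bias. Then $Av=-\barf$ has a solution, and every solution satisfies $Jv=\chi L^{-1}y$. In particular, $Jv_\eps\to\chi L^{-1}y$ as $\eps\downarrow0$.
\item Assume {\upshape(A2)}. For each $p>0$ there is $C<\infty$ such that, for all large $m$, the following hold at $w_0$ for every $\eps>0$, with probability at least $1-p$:
\[
\begin{aligned}
\text{with an output bias:}&& \|Jv_\eps-L^{-1}y\|&\le C\sqrt\eps,\\
\text{without an output bias:}&& \|Jv_\eps-L^{-1}y\|&\le C\bigl(\sqrt\eps+(m\sqrt\eps)^{-1}\bigr),\\
&& \|Jv_\eps-\chi L^{-1}y\|&\le Cm\sqrt\eps .
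\end{aligned}
\]
In the latter case $\chi$ converges in law, as $m\to\infty$, to a random variable that differs from $1$ almost surely.
\end{enumerate}
\end{theorem}

\paragraph{Convergence Analysis}
The field $v_\eps$ is locally bounded but discontinuous. Solutions of \eqref{e:reg} are taken in the sense of Krasovskii: $w$ is absolutely continuous, and for a.e.\ $t$ its derivative is a convex combination of limit points of $v_\eps(\theta)$ as $\theta\to w_t$. Such solutions exist, and can be continued while they remain bounded \cite[Ch.~2]{aubin}.

The Zap Q-learning algorithm of \cite{chen} is as follows. Let $Q_n,J_n,\phi_n$ be evaluated at $\theta_n$, put $Z_n'=(X_{n+1},\phi_n(X_{n+1}))$, and
\begin{equation}\label{e:zap}
\begin{aligned}
\mathcal D_{n+1}&=r(Z_n)+\gamma Q_n(Z_n')-Q_n(Z_n),\qquad f_{n+1}=\mathcal D_{n+1}J_n^\tr\iota_{Z_n},\\
A_{n+1}&=\mathcal D_{n+1}\partial_\theta^2Q^{\theta_n}(Z_n)-J_n^\tr L_{n+1}J_n,\qquad L_{n+1}=\iota_{Z_n}(\iota_{Z_n}-\gamma\iota_{Z'_n})^\tr,\\
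\widehat A_{n+1}&=\widehat A_n+\beta_{n+1}(A_{n+1}-\widehat A_n),\qquad
\theta_{n+1}=\theta_n+\alpha_{n+1}\mathcal G(\widehat A_{n+1})f_{n+1}.
\end{aligned}
\end{equation}
Here $\mathcal G(A)=-[\eps I+A^\tr A]^{-1}A^\tr$, $\alpha_n=1/(n+n_0)$, and $\beta_n=\alpha_n^\rho$ with $\rho\in(\frac12,1)$ fixed. We take $\theta_0=w_0$ and $\widehat A_0=0$, with the chain independent of $w_0$.

\begin{theorem}\label{t:conv}
Assume {\upshape(A2)}. For each $p>0$ there is $\eps_0>0$ for which the following hold.
\begin{enumerate}[\upshape(i)]
\item Suppose there is an output bias and $m$ is sufficiently large. With probability at least $1-p$, for every $\eps\in[\exp(-m^{1/8}),\eps_0]$, every maximal solution of \eqref{e:reg} from $w_0$ is defined on $[0,\infty)$ and has a limit $w_\infty$, with
\[
Q^{w_\infty}=Q^*,\qquad \sup_{t\ge0}\|Q^{w_t}-\clQ(r-e^{-t}\delta_0)\|\le p .
\]
\item Fix $\eps\in(0,\eps_0]$, then $m$ sufficiently large, then $n_0$ sufficiently large. For either architecture, with probability at least $1-p$, the iterates \eqref{e:zap} converge to a limit $\theta_\infty$ with $Q^{\theta_\infty}=Q^*$.
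\end{enumerate}
\end{theorem}

\paragraph{Overview of Proofs} [details are in the appendices]

Everything rests on the block form of $\barf=J^\tr y$:
\begin{equation}\label{e:blocks}
[\,\barf_W\ \ \barf_b\,]=BY[\,\Psi^\tr\ \ \one\,],\qquad \barf_a=m^{-1/2}(S\circ\Gamma)y,\qquad \barf_c=\one^\tr y,\qquad \barf_\vartheta=(\partial_\vartheta\Psi)^*(W^\tr BY).
\end{equation}
The first block is a factorization of rank $N$. Under \eqref{e:NR} it is known up to a change of basis, and rigidity forces this change of basis to be a scalar. One degree of freedom remains, which is the division of the decay $e^{-t}$ between $a$ and $y$. The block $\barf_c$ contains no weights, so when it is present all of the decay goes to $y$. When it is absent, the division is determined by the identity $a^\tr\barf_a=y^\tr Q^\theta$.

By duality, rigidity also gives solutions to linear equations in $A$ and $A^\tr$. Their norms are $O(1)$ with an output bias and $O(\sqrt m)$ without, which leads to Thm.~\ref{t:field}. Thm.~\ref{t:conv} follows from a robustness property of the tabular flow. Its second part concerns fixed $\eps$, where $H$ is a small perturbation.

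\section{An Example}

Take any MDP with $r>0$, and a saturated network with $Q_0=\ell_0Q^*$, where $0<\ell_0<1$. Then $\delta_0=(1-\ell_0)r$. Since $\clQ$ is positively homogeneous, Thm.~\ref{t:exact} gives $Q_t=\ell_tQ^*$ with $1-\ell_t=\lambda_t(1-\ell_0)$, and
\[
\begin{aligned}
1-\ell_t&=e^{-t}(1-\ell_0)&&\text{with an output bias},\\
\ell_t(1-\ell_t)^2&=e^{-2t}\ell_0(1-\ell_0)^2&&\text{without one}.
\end{aligned}
\]
The function $\ell(1-\ell)^2$ increases on $[0,\frac13]$ and decreases on $[\frac13,1]$. So without an output bias, $Q_t\to Q^*$ if $\ell_0>\frac13$, and $Q_t\to0$ if $\ell_0<\frac13$. The threshold does not depend on the MDP, the depth or the width. For a constant reward we have $\varsigma=\ell_0/(1-\ell_0)$, so the constant $\frac12$ in Cor.~\ref{t:stall} cannot be increased.

\section{Conclusions}

For an overparameterized Leaky ReLU network with an output bias, the Newton-Raphson flow is the tabular flow. It learns no features, and it does not move the output weights. Removing the output bias can destroy consistency, at any width. Setting $\gamma=0$ gives the same conclusions for the Newton flow in least-squares regression.

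The results have three limitations. Condition (R1) requires at least as many features as state-input pairs, so narrow networks are not covered, and the widths in Thms.~\ref{t:field} and \ref{t:conv} are not explicit. The threshold $m^{-2}$ is established for the vector field at initialization; the long-run behavior of \eqref{e:reg} near this threshold, without an output bias, is open. Finally, the stochastic algorithm is treated only for fixed $\eps$.

\appendix
\section{Appendices}

\subsection{Consequences of rigidity}

For a regular parameter, $B$ has rank $N$. Define
\[
\mathcal V=\{\Xi\in\R^{m\times N}:(S\circ\Xi)y=0\},\qquad
\mathcal K=\{K\in\R^{N\times N}:\trace(YK)=0\},
\]
both with the Frobenius norm, and let $\omega=\min_{s\in\{\kappa,1\}^N}m^{-1}\sum_{i:s_i=s}a_i^2$.

\begin{lemma}\label{t:onto}
Let $\theta$ be regular.
\begin{enumerate}[\upshape(i)]
\item The map $\mathcal T\Xi=B^\tr\Xi$ sends $\mathcal V$ onto $\mathcal K$. If $\omega>0$, it has a right inverse of norm at most $C/\sqrt\omega$. The constant is independent of $m$, and uniform for $y/\|y\|$ in compact sets on which {\upshape(R3)} holds.
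\item If $\theta$ is saturated, there is a continuous map $\Xi:\mathcal K\to\mathcal V$ with $\Xi(0)=0$, $B^\tr\Xi(K)=K$, and $\Xi(K)\circ\Gamma\ge0$ entrywise.
\item If $B^\tr\Gamma'=h\one^\tr$, then $b'=B(B^\tr B)^{-1}h$ and $W'=(\Gamma'-b'\one^\tr)\Psi^+$ satisfy $W'\Psi+b'\one^\tr=\Gamma'$ and $B^\tr W'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A matrix with rows $\xi_i^\tr$ is in $\mathcal V$ if and only if $\xi_i\perp Ys_i$ for each $i$. In that case $\mathcal T\Xi=m^{-1/2}\sum_ia_is_i\xi_i^\tr\in\mathcal K$. The adjoint of $\mathcal T:\mathcal V\to\mathcal K$ satisfies
\[
\|\mathcal T^*M\|_F^2=\frac1m\sum_ia_i^2\dist(M^\tr s_i,\R Ys_i)^2\ \ge\ \omega\sum_{s\in\{\kappa,1\}^N}\dist(M^\tr s,\R Ys)^2 .
\]
If $\mathcal T^*M=0$, each $s_i$ with $a_i\neq0$ is an eigenvector of $Y^{-1}M^\tr$. By (R2), $M$ is a multiple of $Y$, and $M\in\mathcal K$ gives $M=0$. Thus $\mathcal T$ is onto. For the same reason the last sum is positive for unit $M\in\mathcal K$, and compactness gives the uniform bound.

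(ii) We first show that any $2^N-2$ patterns form a rigid set. A subspace of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $2^j$ patterns. The eigenspaces of a non-scalar matrix have dimensions at most $N-1$, with sum at most $N$. Together they contain at most $2^{N-1}+2$ patterns, which is less than $2^N-2$ for $N\ge4$.

Let $O_s$ be the closed orthant associated with the pattern $s$, and $\mathcal V_+=\{\Xi\in\mathcal V:\Xi\circ\Gamma\ge0\}$. By saturation, $\mathcal T\mathcal V_+$ is the convex cone generated by all $\pm s\xi^\tr$ with $\xi\in O_s\cap(Ys)^\perp$. It is therefore a subspace of $\mathcal K$. Suppose $M\in\mathcal K$ is orthogonal to it. Unless $O_s$ contains $y$ or $-y$, the hyperplane $(Ys)^\perp$ meets the interior of $O_s$, and is then spanned by $O_s\cap(Ys)^\perp$. Hence $M^\tr s\in\R Ys$ for $2^N-2$ patterns, and $M=0$ as before. So $\mathcal T\mathcal V_+=\mathcal K$.

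Choose a basis $\{K_j\}$ of $\mathcal K$ and preimages $\Xi_j^\pm\in\mathcal V_+$ of $\pm K_j$. Set
$\Xi(\sum_jt_jK_j)=\sum_j[\max(t_j,0)\Xi_j^++\max(-t_j,0)\Xi_j^-]$.

(iii) Use $\Psi^+\Psi=I$ and $B^\tr b'=h$.
\end{proof}

\subsection{Proofs of Thm.~\ref{t:exact} and Cor.~\ref{t:stall}}

\begin{proof}[Proof of \eqref{e:exact}, {\upshape(i)} and {\upshape(ii)}]
Let $F_t=Y_t[\,\Psi_t^\tr\ \ \one\,]$, which is continuous in $t$. By \eqref{e:NR} and \eqref{e:blocks},
\begin{equation}\label{e:fact}
B_tF_t=e^{-t}B_0F_0 .
\end{equation}
The right side has rank $N$, so both $B_t$ and $F_t$ have rank $N$. Consequently $B_t=B_0M_t$, where $M_t=e^{-t}F_0F_t^+$ is continuous and invertible.

Row $i$ of $B_t$ vanishes if and only if $a_{t,i}=0$. Hence the set of indices with $a_{t,i}\neq0$ does not depend on $t$. For such an index,
\[
s_{t,i}=(a_{0,i}/a_{t,i})\,M_t^\tr s_{0,i}.
\]
The right side is continuous and the left side takes finitely many values, so $s_{t,i}=s_{0,i}$. The same identity now shows that $s_{0,i}$ is an eigenvector of $M_t^\tr$. By (R2), $M_t=\mu_tI$ and $a_t=\mu_ta_0$, where $\mu$ is continuous and nonzero with $\mu_0=1$.

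Put $\lambda_t=e^{-t}/\mu_t$. Cancelling $B_0$ in \eqref{e:fact} gives $F_t=\lambda_tF_0$. The last column reads $y_t=\lambda_ty_0$, and the other columns then give $\Psi_t=\Psi_0$. This proves \eqref{e:exact}.

With an output bias, the block $\barf_c$ gives $\lambda_t\one^\tr y_0=e^{-t}\one^\tr y_0$, so $\lambda_t=e^{-t}$. The error bound holds because $\clQ$ has Lipschitz constant $1/(1-\gamma)$ in the maximum norm. Without an output bias we have $a^\tr\barf_a=y^\tr Q^\theta$. At time $t$ this reads $\mu_te^{-t}g(1)=\lambda_tg(\lambda_t)$, which is \eqref{e:cubic}.
\end{proof}

\begin{proof}[Proof of {\upshape(iii)}]
Put $\mu_t=e^{-t}/\lambda_t$ and $q_t=\clQ(r-\lambda_t\delta_0)$. Set $c_t=c_0+y_0^\tr(q_t-Q_0)/(y_0^\tr\one)$ if there is an output bias, and $c_t=0$ if not. Define
\[
h_t=\mu_t^{-1}(q_t-c_t\one)-(Q_0-c_0\one),\qquad K_t=h_t\one^\tr+(1-\mu_t)B_0^\tr\Gamma_0 .
\]
Then
\[
\trace(Y_0K_t)=\mu_t^{-1}y_0^\tr(q_t-c_t\one)-\mu_t\,y_0^\tr(Q_0-c_0\one)=0 .
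\]
In case (i) this holds by $\mu_t=1$ and the choice of $c_t$. In case (ii) it is \eqref{e:cubic}.

Using Lemma~\ref{t:onto}(ii) at $w_0$, let $\Gamma_t=\mu_t\Gamma_0+\Xi(K_t)$. This matrix has the same signs as $\Gamma_0$, and $B_0^\tr(\Gamma_t-\Gamma_0)=h_t\one^\tr$. Lemma~\ref{t:onto}(iii) provides continuous $(W_t,b_t)$, starting at $(W_0,b_0)$, with $W_t\Psi_0+b_t\one^\tr=\Gamma_t$ and $W_t^\tr B_0=W_0^\tr B_0$. Take $w_t=(\vartheta_0,W_t,b_t,\mu_ta_0,c_t)$.

We have $B_t=\mu_tB_0$, and so $Q^{w_t}=c_t\one+\mu_t(Q_0-c_0\one+h_t)=q_t$. Hence $y_t=\lambda_ty_0$, and
\[
B_tY_t=e^{-t}B_0Y_0,\qquad W_t^\tr B_tY_t=e^{-t}W_0^\tr B_0Y_0,\qquad (S_0\circ\Gamma_t)y_t=e^{-t}(S_0\circ\Gamma_0)y_0 .
\]
In case (i) also $\one^\tr y_t=e^{-t}\one^\tr y_0$. Every block in \eqref{e:blocks} therefore satisfies \eqref{e:NR}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{t:stall}]
The map $\clQ$ is monotone, and $\clQ(r'+s\one)=\clQ(r')+s\one/(1-\gamma)$. Since $\delta_0$ has one sign, the piecewise linear function $g$ satisfies
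\[
g'\le-\bar g,\qquad |g(1)|\le\varsigma\bar g,\qquad\text{where}\quad \bar g=\|y_0\|_1\min_z|\delta_0(z)|/(1-\gamma).
\]
So $g$ has a unique root $\lambda_*$, and $|\lambda_*-1|\le\varsigma$. On the closed interval between $1$ and $\lambda_*$ we have $2g(\lambda)<\lambda\bar g$: either $g\le0$ there, or $\lambda\ge1$ and $2g\le2\varsigma\bar g$. As $(\lambda^2g)'=\lambda(2g+\lambda g')$, the function $\lambda^2g$ is strictly decreasing on a neighborhood of this interval. Thus \eqref{e:cubic} has exactly one continuous solution with $\lambda_0=1$. It is defined on $[0,\infty)$ and moves monotonically to $\lambda_*$. Apply Thm.~\ref{t:exact}.
\end{proof}

\subsection{Wide random networks}\label{s:wide}

\begin{lemma}\label{t:wide}
Assume {\upshape(A2)} and let $m\to\infty$. Then $Q_0$ converges in total variation to a non-degenerate Gaussian vector, and $w_0$ is saturated with probability tending to one. Moreover, there is $C<\infty$ such that for each fixed $R$, with probability tending to one, the following hold on the ball $\|\theta-w_0\|\le R$:
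\begin{gather}
\Psi^\tr\Psi\ge I/C,\quad I/C\le JJ^\tr\le CI,\quad \omega\ge1/C,\quad \|a\|+\|\Gamma\|_F\le C\sqrt m,\label{e:wide1}\\
\max_z\|\partial_\theta^2Q^\theta(z)\|\le Cm^{-1/2},\qquad \|J-J_0\|\le m^{-1/7}.\label{e:wide2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Initialization.} Given the earlier layers, the rows of $\Gamma_0^l$ are i.i.d.\ centered Gaussian with covariance $(\Psi_0^{l-1})^\tr\Psi_0^{l-1}+\one\one^\tr$. By induction and the law of large numbers, $(\Psi_0^l)^\tr\Psi_0^l$ has a deterministic limit $\Sigma^l$ in probability.

If $\Sigma^1\xi=0$, then $\sum_z\xi(z)\sigma(u^\tr\psi^0(z)+s)=0$ for all $(u,s)$, where $\psi^0(z)$ are the columns of $\Psi^0$. Choose $u$ so that the numbers $u^\tr\psi^0(z)$ are distinct. The kinks in $s$ are then distinct, so $\xi=0$. Inductively, for $l\ge2$ the limiting rows of $\Gamma_0^l$ have full support, and $\Sigma^l>0$ because $\sigma$ is a homeomorphism.

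Given the hidden layers, $Q_0$ is centered Gaussian, with covariance tending to $\Sigma^k$ or $\Sigma^k+\one\one^\tr$. This gives convergence in total variation, and (R3). Since $k\ge2$, for each pattern $s$ a positive limiting fraction of neurons have $s_i=s$ and $a_i\ge1$, and likewise with $a_i\le-1$. Saturation follows.

\emph{Forward pass.} With probability tending to one, the spectral norms of all $W^l,b^l,a$ are at most $3\sqrt m$ on the ball. Induction on $l$ gives $\|\Psi^l\|\le C$ and $\|\Gamma^l-\Gamma_0^l\|_F\le CR$. It also shows that the derivative of $\Psi^l$ in $\theta$ has norm at most $Cm^{-1/2}$.

Each entry of $\Gamma_0^l$ has density at most $1$. By Markov's inequality, with probability tending to one, at most $m^{2/3}\log m$ entries have modulus below $m^{-1/3}$. At any point of the ball, at most $C^2R^2m^{2/3}$ of the others have changed sign. So for large $m$ at most $2m^{2/3}\log m$ slopes in each layer differ from their initial values. Also, at most $4R^2$ entries of $a$ have moved by more than $\frac12$. This gives the bounds on $\Psi,\omega,a,\Gamma$, and $JJ^\tr\ge(\Psi^k)^\tr\Psi^k\ge I/C$.

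\emph{Backward pass.} Define $E^k=m^{-1/2}a\one^\tr$, $B^l=\sigma'(\Gamma^l)\circ E^l$ and $E^{l-1}=m^{-1/2}(W^l)^\tr B^l$. These matrices have bounded norms. Row $z$ of $J$ consists of the blocks $B^l_z(\Psi^{l-1}_z)^\tr$, $B^l_z$, $\Psi^k_z$ and possibly $1$, where the subscript selects a column. Hence $\|J\|\le C$.

With slopes fixed, $Q^\theta(z)$ is affine in the parameters of each layer. Its second derivative in a direction $\dot\theta$ is
\[
2\dot a^\tr\dot\Psi^k_z+2\sum_{l\ge2}(B_z^l)^\tr\dot W^l\dot\Psi^{l-1}_z=O(m^{-1/2}\|\dot\theta\|^2).
\]

Given the hidden layers, each entry of $E_0^l$ is centered Gaussian with variance $O(1/m)$. With probability tending to one, all have modulus at most $m^{-1/2}\log m$. Therefore
\[
\begin{aligned}
\|B^l-B_0^l\|_F&\le\|E^l-E_0^l\|_F+2m^{-1/6}(\log m)^{3/2},\\
\|E^{l-1}-E_0^{l-1}\|_F&\le3\|B^l-B_0^l\|_F+CRm^{-1/2}.
\end{aligned}
\]
Downward induction, starting from $\|E^k-E_0^k\|_F\le CRm^{-1/2}$, gives $\|J-J_0\|=o(m^{-1/7})$.
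\end{proof}

The map $\theta\mapsto Q^\theta$ is locally Lipschitz, with derivative $J$ almost everywhere. So \eqref{e:wide2} implies, within the ball,
\begin{equation}\label{e:lin}
\|Q^{\theta'}-Q^\theta-J_0(\theta'-\theta)\|\le m^{-1/7}\|\theta'-\theta\| .
\end{equation}

\subsection{Proof of Thm.~\ref{t:field}}

\begin{lemma}\label{t:direction}
Let $\theta$ be regular, $h\in\R^N$ and $\mu\in\R$. Suppose that $\mu=0$ if there is an output bias, and that $y^\tr h=2\mu\,y^\tr Q^\theta$ if not. Then there is $v$, depending linearly on $(h,\mu)$, with
\[
Jv=h,\qquad Hv=\mu J^\tr y .
\]
Under \eqref{e:wide1} we have $\|v\|\le C(\|h\|+|\mu|\sqrt m)$, uniformly for $y/\|y\|$ in compact sets on which {\upshape(R3)} holds.
\end{lemma}

\begin{proof}
Let $c'=y^\tr h/y^\tr\one$ if there is an output bias, and $c'=0$ otherwise. Put
\[
h'=h-\mu Q^\theta-c'\one,\qquad K=h'\one^\tr-\mu B^\tr\Gamma .
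\]
Since $\mu c=0$, we have $\trace(YK)=y^\tr h-2\mu y^\tr Q^\theta-c'y^\tr\one=0$. By Lemma~\ref{t:onto}(i) there is $\Xi\in\mathcal V$ of least norm with $B^\tr\Xi=K$. Then $\Gamma'=\mu\Gamma+\Xi$ satisfies $B^\tr\Gamma'=h'\one^\tr$. Take $(W',b')$ from Lemma~\ref{t:onto}(iii), and $v=(0,W',b',\mu a,c')$.

We obtain $Jv=c'\one+\mu Q^\theta+h'=h$. The vector $Hv$ is the derivative of \eqref{e:blocks} along $v$, with $y$ and the slopes held fixed. The derivatives of $B$, $W^\tr B$ and $(S\circ\Gamma)y$ along $v$ are $\mu$ times their values, and $\vartheta$ does not move. The block $\barf_c$ has derivative zero, and is present only when $\mu=0$. Hence $Hv=\mu J^\tr y$.

Under \eqref{e:wide1}, $B$ is bounded and $B^\tr B\ge\omega\sum_sss^\tr\ge I/C$. The norm bound follows from the construction and Lemma~\ref{t:onto}(i).
\end{proof}

\begin{proposition}\label{t:bounds}
\begin{enumerate}[\upshape(i)]
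\item Under the hypotheses of Thm.~\ref{t:field}{\upshape(i)}, its conclusions hold, and there is $C_*<\infty$ such that for all $\eps>0$,
\begin{equation}\label{e:small}
\|v_\eps\|\le C_*\|y\|,\qquad \|Jv_\eps-\chi L^{-1}y\|\le C_*^2\sqrt\eps\,\|y\| .
\end{equation}
Suppose also that \eqref{e:wide1} holds, with $y/\|y\|$ in a compact set on which {\upshape(R3)} holds. Then $C_*=O(1)$ with an output bias. Without one, $C_*=O(\sqrt m)$ provided $\|y\|$ and $1/|\Delta|$ are bounded.
\item At any $\theta$ with $I/C\le JJ^\tr\le CI$, for either architecture,
\begin{equation}\label{e:large}
\|v_\eps\|\le C\Bigl(1+\frac{\|H\|}{\sqrt\eps}\Bigr)\|y\|,\qquad
\|Jv_\eps-L^{-1}y\|\le C\Bigl(\sqrt\eps+\frac{\|H\|^2}{\sqrt\eps}\Bigr)\|y\| .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We use the fact that $v_\eps$ minimizes $\|Av+\barf\|^2+\eps\|v\|^2$.

(i) Given $\xi\in\R^N$, set $\mu=0$ with an output bias, and $\mu=-y^\tr L^{-1}\xi/\Delta$ without. The pair $h=L^{-1}(\mu y-\xi)$, $\mu$ satisfies the hypothesis of Lemma~\ref{t:direction}. The resulting $v$ solves
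\[
Av=J^\tr(\mu y-Lh)=J^\tr\xi .
\]
Because $H$ is symmetric and $\Delta$ is unchanged when $L$ is transposed, the same construction solves $A^\tr u=J^\tr\xi$. Let $C_*$ bound the norms of the linear maps $\xi\mapsto v$ and $\xi\mapsto u$. Lemma~\ref{t:direction} gives the stated orders of $C_*$.

The choice $\xi=-y$ gives $v^\circ$ with $Av^\circ=-\barf$ and $Jv^\circ=(1+\mu)L^{-1}y=\chi L^{-1}y$. For arbitrary $v\in\R^d$ and $\xi\in\R^N$ we have $\xi^\tr J(v-v^\circ)=u^\tr(Av+\barf)$, and therefore
\[
\|Jv-\chi L^{-1}y\|\le C_*\|Av+\barf\| .
\]
Comparison with $v^\circ$ in the minimization gives $\|v_\eps\|\le\|v^\circ\|\le C_*\|y\|$ and $\|Av_\eps+\barf\|\le\sqrt\eps\|v^\circ\|$. This proves \eqref{e:small} and Thm.~\ref{t:field}(i).

(ii) Compare instead with $v^1=J^+L^{-1}y$, for which $Av^1+\barf=Hv^1$. This gives
\[
\|Av_\eps+\barf\|+\sqrt\eps\|v_\eps\|\le C(\|H\|+\sqrt\eps)\|y\| .
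\]
Now use $J^\tr(y-LJv_\eps)=Av_\eps+\barf-Hv_\eps$ and $2\|H\|\le\sqrt\eps+\|H\|^2/\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:field}{\upshape(ii)}]
On the set where $\phi$ is the unique greedy policy, $Q=(I-\gamma P_\phi)^{-1}r-L^{-1}y$, and
\[
\Delta=2y^\tr(I-\gamma P_\phi)^{-1}r-3y^\tr L^{-1}y .
\]
The diagonal of $L^{-1}$ is positive, so $\Delta$ and $y^\tr L^{-1}y$ are nonzero polynomials in $y$. Thus $\chi=1+y^\tr L^{-1}y/\Delta$ is defined and differs from $1$ for almost every $Q$. By Lemma~\ref{t:wide}, for large $m$ and with probability at least $1-p/2$, the vector $Q_0$ lies in a fixed compact set on which the greedy policy is unique, $\Delta\ne0$, and (R3) holds. Apply Prop.~\ref{t:bounds}, with $\|H\|\le Cm^{-1/2}$ from \eqref{e:wide2}.
\end{proof}

\subsection{Perturbations of the tabular flow}

Let $\mathcal P_\eta(Q)$ be the set of matrices $\widehat P$ such that $\widehat PQ\ge P\underline Q-\eta\one$, and each row of $\widehat P$ is a convex combination of the corresponding rows of the $P_\phi$. Define
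\[
\mathcal F_\eta(Q)=\co\bigl\{(I-\gamma\widehat P)^{-1}\delta(Q):\widehat P\in\mathcal P_\eta(Q)\bigr\}.
\]
Fix $\nu=\min(\frac14,1-\rho)$. An \emph{$\eta$-solution} is an absolutely continuous curve in $\R^N$ that satisfies, for a.e.\ $t$ in its interval of definition,
\[
\dist\bigl(\ddt q_t,\ \mathcal F_{\eta e^{-\nu t}}(q_t)\bigr)\le\eta\|\delta(q_t)\|+\eta e^{-\nu t}.
\]
Along any absolutely continuous curve,
\begin{equation}\label{e:chain}
\ddt\delta(q_t)=-(I-\gamma P_\phi)\ddt q_t\qquad\text{for a.e.\ $t$ and each $q_t$-greedy $\phi$,}
\end{equation}
because $P\underline q-P_\phi q$ is non-negative and vanishes at $q_t$. In particular, the tabular path $\clQ(r-e^{-t}\delta(q_0))$ is a $0$-solution.

\begin{lemma}\label{t:robust}
There is an open set $\mathcal O\subset\R^N$ with null complement such that, for each compact $\mathcal C\subset\mathcal O$, the following hold uniformly over $\eta$-solutions with $q_0\in\mathcal C$.
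\begin{enumerate}[\upshape(i)]
\item For each $T$, $\sup_{t\le T}\|\delta(q_t)-e^{-t}\delta(q_0)\|\to0$ as $\eta\to0$.
\item There are $C,\eta_0>0$ such that $\|q_t-Q^*\|\le Ce^{-\nu t}$ for all $t$, whenever $\eta\le\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tie is an equation $\mathsf n^\tr Q=0$, with $\mathsf n=\iota_{(x,u')}-\iota_{(x,u)}$ and $u\neq u'$. Let $\mathcal O$ be the set of $q_0$ for which $\delta(q_0)$ avoids the following finitely many proper subspaces:
\begin{itemize}
\item the hyperplanes $\{\xi:\mathsf n^\tr(I-\gamma P_\phi)^{-1}\xi=0\}$;
\item the linear spans of the $(N-2)$-dimensional affine sets $\{r-(I-\gamma P_\phi)Q:Q\perp\mathsf n,\mathsf n'\}$, for linearly independent $\mathsf n,\mathsf n'$.
\end{itemize}

We claim that the tabular path is the only $0$-solution from $q_0\in\mathcal O$. At each point of this path at most one tie holds. Near a point with a unique greedy policy, the inclusion is a linear ODE. Near any other point of the path, each $\widehat P\in\mathcal P_0$ has the form $P_\phi+\xi\mathsf n^\tr$, with $\phi$ and $\mathsf n$ fixed. The Sherman-Morrison formula gives
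\[
\mathsf n^\tr(I-\gamma\widehat P)^{-1}\delta=\frac{\det(I-\gamma P_\phi)}{\det(I-\gamma\widehat P)}\ \mathsf n^\tr(I-\gamma P_\phi)^{-1}\delta .
\]
Both determinants are positive and the last factor is nonzero. Every solution through this point therefore passes at once to the same side of the tie, where it obeys a linear ODE. This gives local forward uniqueness along the path, and the claim follows.

(i) A solution whose domain ends before $T$ can be extended by a tabular path. By Gronwall's inequality, $\eta$-solutions with $\eta\le1$ are uniformly bounded and Lipschitz on $[0,T]$. The map $(\eta,Q)\mapsto\mathcal F_\eta(Q)$ is upper semicontinuous with compact convex values. For such maps, uniform limits of equi-Lipschitz approximate solutions are solutions \cite[Thm.~1.4.1]{aubin}. So every limit point as $\eta\to0$ is a $0$-solution from $\mathcal C$, and hence a tabular path.

(ii) Choose $r_0>0$ so that every positive gap $\underline{Q}^*(x)-Q^*(x,u)$ is at least $4r_0$. If $\|q-Q^*\|\le r_0$, each gap of $Q^*$ is at most twice the corresponding gap of $q$. For $\widehat P\in\mathcal P_{\eta'}(q)$ this gives $0\le P\underline Q^*-\widehat PQ^*\le2\eta'\one$, so that
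\[
(I-\gamma\widehat P)^{-1}\delta(q)=Q^*-q+O(\eta').
\]
For small $\eta$, an $\eta$-solution in this ball therefore satisfies
\[
\ddt\|q_t-Q^*\|\le-\tfrac12\|q_t-Q^*\|+C\eta e^{-\nu t}.
\]
By (i), there is a fixed $T$ with $\|q_T-Q^*\|\le r_0/2$ for all small $\eta$. The solution then remains in the ball and decays at rate $\nu$.
\end{proof}

\subsection{Proof of Thm.~\ref{t:conv}}

By Lemma~\ref{t:wide} there is a compact $\mathcal C\subset\mathcal O$, on which (R3) holds, that contains $Q_0$ with probability at least $1-p/2$ for large $m$. We work on this event, and on the event of Lemma~\ref{t:wide} for the radius $R+2$. The radius $R$ is chosen below. Constants $C$ do not depend on $R$, $\eps$, $m$ or $n_0$.

\subsubsection{The regularized flow}

Choose an open cone $\mathcal N\supset\delta(\mathcal C)$, not containing $0$, such that $y=\Pi\delta$ satisfies (R3) for each nonzero $\delta$ in its closure. Call $\theta$ \emph{good} if $\|\theta-w_0\|<R$, and either $\delta\in\mathcal N$ or $\|\delta\|<\sqrt\eps$. The good set is open. At a good point,
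\begin{equation}\label{e:good}
\|v_\eps\|\le C\|\delta\|,\qquad\|J_0v_\eps-(I-\gamma P_\phi)^{-1}\delta\|\le C(\sqrt\eps+m^{-1/7})\|\delta\| .
\end{equation}
For $\delta\in\mathcal N$ this follows from \eqref{e:small} and \eqref{e:wide2}, since $\theta$ is regular and $C_*=O(1)$. For $\|\delta\|<\sqrt\eps$ it follows from \eqref{e:large}, since $\|H\|\le C\sqrt\eps$.

Let $\tau$ be the first exit time of a solution from the good set, and $q_t=Q^{w_t}$. Take limits and convex combinations in \eqref{e:good}, and apply \eqref{e:lin}. For a.e.\ $t<\tau$ we obtain $\|\ddt w_t\|\le C\|\delta_t\|$ and
\begin{equation}\label{e:incl}
\dist\Bigl(\ddt q_t,\ \co\{(I-\gamma P_\phi)^{-1}\delta_t:\phi\text{ is $q_t$-greedy}\}\Bigr)\le\eta\|\delta_t\|,\qquad \eta=C(\sqrt\eps+m^{-1/7}).
\end{equation}
For small $\eps_0$ and large $m$, Lemma~\ref{t:robust}(ii) gives $\|\delta_t\|\le Ce^{-\nu t}$ up to time $\tau$. Hence $\|w_t-w_0\|\le C$, and we take $R$ larger than this constant. Also $\|\delta_t\|<\sqrt\eps$ once $t\ge T_\eps:=C\log(1/\eps)$. To prove $\tau=\infty$, it remains to show that $\delta_t\in\mathcal N$ for $t\le\min(\tau,T_\eps)$.

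There is a fixed $T$ after which every $q_t$-greedy policy is optimal. On $[0,T]$ the change in $\delta_t/\|\delta_t\|$ tends to zero with $\eta$, by Lemma~\ref{t:robust}(i). For $t\ge T$ the convex hull in \eqref{e:incl} is the single point $Q^*-q_t$, and \eqref{e:chain} gives
\[
\|\ddt\delta_t+\delta_t\|\le C\eta\|\delta_t\| .
\]
So $\delta_t$ does not vanish, and the further change in its direction before time $T_\eps$ is at most
\[
C\eta\log(1/\eps)\le C\bigl(\sqrt\eps\log(1/\eps)+m^{1/8-1/7}\bigr).
\]
This is uniformly small for small $\eps_0$ and large $m$, so $\tau=\infty$. The derivative of $w_t$ is integrable, and $q_t\to Q^*$. The uniform approximation by \eqref{e:tab} follows from Lemma~\ref{t:robust}(i) on a long fixed interval, and from Lemma~\ref{t:robust}(ii) thereafter. \qed

\subsubsection{The stochastic algorithm}

Let $\tau$ be the first $n$ with $\|\theta_n-w_0\|>R$. All martingale differences below are set to zero from $\tau$ onwards. Constants $C'$ may depend on $R,\eps,m$, but not on $n_0$. The notation $o(1)$ and the phrase ``with high probability'' refer to $n_0\to\infty$.

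For $n<\tau$ we have $\|\theta_{n+1}-\theta_n\|\le C'\alpha_{n+1}$. Put $n_1=\lceil n_0^{(1+\rho)/2}\rceil$, so that $\|\theta_{n_1}-w_0\|=o(1)$. Write $\delta_n=\delta(Q_n)$ and $\Pi_n=\iota_{Z_n}\iota_{Z_n}^\tr$. Poisson's equation, used as in \cite{bmp}, provides a bounded matrix-valued function $\hat h$ for which
\begin{equation}\label{e:poisson}
\Pi_n-\Pi-\hat h(Z_n)+\hat h(Z_{n+1})\quad\text{is a bounded martingale difference sequence.}
\end{equation}

\paragraph{Fast time scale}
The weights $\beta_{n,j}=\beta_{j+1}\prod_{i=j+2}^n(1-\beta_i)$, $0\le j<n$, are non-decreasing in $j$ and at most $\beta_n$. Their sum is $1-o(1)$, uniformly in $n\ge n_1$. Define
\[
\widehat L_n=\sum_j\beta_{n,j}L_{j+1},\qquad\widehat\Pi_n=\sum_j\beta_{n,j}\Pi_j,\qquad
\widehat P_n=\widehat\Pi_n^{-1}\sum_j\beta_{n,j}\Pi_jP_{\phi_j}.
\]
The conditional mean of $L_{j+1}$ given the past is $\Pi_j(I-\gamma P_{\phi_j})$. By Azuma's inequality, a sum of bounded martingale differences with weights $\beta_{n,j}$ exceeds $\beta_n^{1/4}$ with probability at most $C'\exp(-\beta_n^{-1/2}/C')$. The sum of these probabilities over $n$ is $o(1)$. The telescoping terms from \eqref{e:poisson} contribute $O(\beta_n)$, by summation by parts. So with high probability, uniformly for $n_1\le n\le\tau$,
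\[
\widehat\Pi_n=\Pi+o(1),\qquad\widehat L_n=\Pi(I-\gamma\widehat P_n)+o(1).
\]

Next, $d_n=\sum_j\beta_{n,j}\|Q_n-Q_j\|$ satisfies $d_{n+1}\le(1-\beta_{n+1})d_n+C'\alpha_{n+1}$. Induction gives $d_n\le C'\alpha_n^{1-\rho}$ for large $n_0$. Since $P_{\phi_j}Q_n\ge P\underline Q_n-2\|Q_n-Q_j\|\one$, we conclude that
\begin{equation}\label{e:neargreedy}
\widehat P_n\in\mathcal P_{C'\alpha_n^{1-\rho}}(Q_n).
\end{equation}

\paragraph{The gain}
Let $G_n=\mathcal G(\widehat A_n)$ and $\Lambda_n=\mathcal G(-J_0^\tr\widehat L_nJ_0)J_0^\tr$. On sets bounded in spectral norm, $\mathcal G$ is bounded and Lipschitz, with constants that depend on $\eps$ but not on the dimension. Hence $G_n$ and $\Lambda_n$ have increments at most $C'\beta_{n+1}$. By \eqref{e:wide2}, $\|\widehat A_n+J_0^\tr\widehat L_nJ_0\|\le Cm^{-1/7}$ for large $m$. So $\|G_nJ_n^\tr-\Lambda_n\|\le\eps$ once $m$ is large, given $\eps$ and $R$.

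For $n\ge n_1$, the $N$ nonzero singular values of $J_0^\tr\widehat L_nJ_0$ are at least $1/C$, so $\|\Lambda_n-J_0^+\widehat L_n^{-1}\|\le C\eps$. Thus, for large $n_0$, the vector $u_n=\Lambda_n\Pi\delta_n+(G_nJ_n^\tr-\Lambda_n)\Pi_n\delta_n$ satisfies
\begin{equation}\label{e:drift}
\|u_n-J_0^+(I-\gamma\widehat P_n)^{-1}\delta_n\|\le C\eps\|\delta_n\| .
\end{equation}

\paragraph{Slow time scale}
We have $\theta_{n+1}=\theta_n+\alpha_{n+1}(u_n+\mathcal E_{n+1})$, where
\[
\mathcal E_{n+1}=(G_{n+1}-G_n)f_{n+1}+G_n(f_{n+1}-J_n^\tr\Pi_n\delta_n)+\Lambda_n(\Pi_n-\Pi)\delta_n .
\]
Define $\tilde\theta_n=\theta_n+\sum_{n\le j<\tau}\alpha_{j+1}\mathcal E_{j+1}$, so that $\tilde\theta_{n+1}=\tilde\theta_n+\alpha_{n+1}u_n$.

The first term of $\mathcal E$ contributes at most $C'\alpha_n^\rho$ to this tail sum. The second is a bounded martingale difference. By \eqref{e:poisson} and summation by parts, the third contributes a martingale tail and a remainder at most $C'\alpha_n^\rho$. The martingales converge almost surely. Since $\sum_{j>n}\alpha_j^2\le\alpha_n$, Azuma's inequality and a union bound give, with high probability,
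\[
\|\tilde\theta_n-\theta_n\|\le\alpha_n^{1/4},\qquad n_1\le n\le\tau .
\]

Interpolate $\tilde\theta_n$ linearly at the times $t_n=\sum_{j=n_1+1}^n\alpha_j$, and let $q_t$ be the corresponding Q-function. Then $\alpha_n\le e^{-t_n}/n_0$, and $\|q_t-Q_n\|\le C'\alpha_n^{1/4}$ on $[t_n,t_{n+1}]$. By \eqref{e:lin}, \eqref{e:neargreedy} and \eqref{e:drift}, for large $n_0$ the curve $q$ is an $\eta$-solution with $\eta=C(\eps+m^{-1/7})$. It starts in a fixed compact neighborhood of $\mathcal C$ contained in $\mathcal O$.

Lemma~\ref{t:robust}(ii) now gives $\|u_n\|\le C\|\delta_n\|\le Ce^{-\nu t_n}$. Hence $\sum_n\alpha_{n+1}\|u_n\|\le C$, and $\|\theta_n-w_0\|\le C$ for $n\le\tau$. Choosing $R$ larger than this constant forces $\tau=\infty$. It follows that $\tilde\theta_n$ and $\theta_n$ converge to a common limit, at which the Bellman error is zero. \qed

\end{document}
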